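# Sharp Minimax Estimation of the Drift of a Reversible Diffusion Observed in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $dX_t=\nabla V(X_t)dt+\sigma dW_t$ in $\mathbb R^d$, where $V$ is periodic and $\nabla V$ lies in a Sobolev ball of radius $R$ and order $s>5+5d/2$. The process is recorded $n$ times, at step $\Delta$, with independent Gaussian errors of variance $\tau^2$. Both $\sigma$ and $\tau$ are known. For $\Delta\propto n^{-\kappa}$ with $0\le\kappa<\kappa_c=4/(2s+d+4)$, we prove that the minimax integrated squared risk for the drift is asymptotically equal to
$$R^2\Big(\frac{v}{(1-\kappa/\kappa_c)\log n}\Big)^s,\qquad v=\frac{\tau^2}{\sqrt{1+4\tau^2/(\sigma^2\Delta)}}.$$
This nonlinear inverse problem therefore has an exact resolution limit, at a fixed sampling step as well as at high frequency. The limit is set by $v$, the error variance of the Kalman smoother for noisy Brownian motion.

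*Key words and phrases:* Deconvolution, Drift Estimation, Hidden Markov Model, Kalman Smoother, Minimax Constant, Resolution Limit, Statistical Inverse Problems.

## 1. Introduction

Consider the observations
$$Y_i=X_{i\Delta}+\tau\varepsilon_i,\quad i=1,\dots,n,\qquad dX_t=\nabla V(X_t)\,dt+\sigma\,dW_t,\quad X_0=0. \tag{1.1}$$
Here $W$ is a Brownian motion in $\mathbb R^d$, and the $\varepsilon_i$ are i.i.d. standard normal vectors independent of $W$. The constants $\sigma,\tau>0$ are known. The potential $V$ is $2\pi$-periodic in each coordinate and belongs to
$$\Theta=\Big\{V:\ \hat V(0)=0,\ \sum_{k\in\mathbb Z^d}|k|^{2s+2}|\hat V(k)|^2\le R^2\Big\}.$$

For $V=0$, $d=1$ and $\Delta=1/n$, this is the model of Cai, Munk and Schmidt-Hieber (2010). They treat it as a deconvolution problem, diagonalize it by a sine transform, and obtain the minimax constants for $\sigma^2$ and $\tau^2$. The most characteristic feature of Gaussian deconvolution is a limit of spatial resolution. It appears when the dynamics depend on the position, because the place where the force acts is then hidden. We ask where this limit lies.

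Throughout we assume
$$s>5+\frac{5d}2,\qquad \Delta=\Delta_0n^{-\kappa},\qquad 0\le\kappa<\kappa_c:=\frac4{2s+d+4}, \tag{1.2}$$
with $\Delta_0>0$ fixed. We put $T=n\Delta$ and
$$v=\frac{\tau^2}{\sqrt{1+4\tau^2/(\sigma^2\Delta)}},\qquad K^2=\Big(1-\frac\kappa{\kappa_c}\Big)\frac{\log n}{v}. \tag{1.3}$$
Our main result is that, under (1.2),
$$\inf_{\tilde\mu}\sup_{V\in\Theta}\mathrm E_V\|\tilde\mu-\nabla V\|^2=R^2K^{-2s}(1+o(1)), \tag{1.4}$$
where the infimum is over all estimators. The frequencies below $(1-\epsilon)K$ can be recovered with total squared error $o(K^{-2s})$. On suitable potentials concentrated near frequency $(1+\epsilon)K$, no estimator is asymptotically better than zero. The range of $\kappa$ ends where $v^s$ falls to the order $T^{-2s/(2s+d)}$, the classical risk for a continuous record without noise.

The quantity $v$ comes from the spectrum of noisy Brownian motion. It is the average posterior variance of the sine coefficients,
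$$v=\frac1\pi\int_0^\pi\Big(\frac1{\tau^2}+\frac{4\sin^2(x/2)}{\sigma^2\Delta}\Big)^{-1}dx .$$
For Gaussian deconvolution from independent data the corresponding risk is $R^2(\tau^2/\log n)^s$. See Fan (1991) for rates, and Efromovich (1997) and Butucea and Tsybakov (2008) for sharp results. At a fixed step, (1.4) says that the dynamics replace $\tau^2$ by the strictly smaller $v$. At high frequency, $v\sim\sigma\tau\sqrt\Delta/2$.

Earlier work covers neighboring problems. For time-dependent volatility, Reiß (2011) extended the spectral approach and found the efficiency bound. Sharp constants for the drift are known for continuous records without noise (Dalalyan (2005)). Noise-free data at a fixed step are studied by Gobet, Hoffmann and Reiß (2004) and Nickl (2024). Comte, Dedecker and Taupin (2008) show that deconvolution from mixing data can match the rates for independent data.

The closest papers are those of Schmisser (2011) on the drift and Maillet and Szymanski (2024) on the invariant density. Both pre-average noisy high-frequency data and prove upper bounds. We know of no earlier exact minimax risk for a nonparametric drift under measurement noise.

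The difficulty is that the experiment cannot be linearized at the required precision. Our upper bound instead builds, for each candidate potential, statistics whose conditional means are nearly plane waves. Reversibility makes their inner products observable, and this forces them to be nearly plane waves under every potential that fits the data. The lower bound rests on a parity inequality for the posterior covariance of Brownian motion.

Several ingredients have well-known ancestors. Correlating past with future is the basis of spectral methods for hidden Markov models (Hsu, Kakade and Zhang (2012)). That the result is a Gram matrix is reflection positivity (Osterwalder and Schrader (1973)). We also use the duality of observation and control (Dolecki and Russell (1977)). The parity inequality is a relative of the hypermetric inequalities (Deza and Laurent (1997)).

Section 2 constructs the estimator and proves both halves of (1.4). Section 3 comments on computation and Section 4 on other models. Auxiliary lemmas are proved in Appendices A and B.

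**Notation:** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$ on the torus with its uniform probability measure. Further, $e_\xi(x)=\exp(\mathrm i\xi\cdot x)$, $\hat f(k)=(f,e_k)$, $\lambda_\xi=|\xi|^2/2$, $\langle k\rangle=1+|k|$, and
$$\|f\|_{[r]}=\sum_k\langle k\rangle^r|\hat f(k)|,\qquad \|f\|_*=\sum_k(1+|k|/n)|\hat f(k)|.$$
Constants $c,C>0$ and order symbols are uniform over $\Theta$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

## 2. Estimator and Sharp Minimax Bounds

A change of time scale replaces $(\sigma,\Delta,V,R)$ by $(1,\sigma^2\Delta,V/\sigma^2,R/\sigma^2)$ and leaves $v$ and $K$ unchanged. We therefore take $\sigma=1$.

Define $\vartheta\in(0,1)$ by $(1-\vartheta)^2\tau^2=\vartheta\Delta$. The stationary filtering and prediction variances of noisy Brownian motion are $v_-=(1-\vartheta)\tau^2$ and $v_+=v_-/\vartheta=v_-+\Delta$. They satisfy
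$$\frac1v=\frac2{v_+}+\frac1{\tau^2},\qquad v_-=\vartheta^2v_++(1-\vartheta)^2\tau^2,\qquad 1-\vartheta=\frac\Delta{v_+}. \tag{2.1}$$
All three variances have order $n^{-\kappa/2}$, and $v_+/v\to2$ if $\kappa>0$. By (1.3),
$$\exp(vK^2)=TK^{-2s-d}\,n^{o(1)}. \tag{2.2}$$

Here is a heuristic reading of (2.2). At $V=0$ the posterior mean of $e_k(X_t)$ has modulus about $\exp(-v|k|^2/2)$. A Fourier coefficient of the drift should thus be estimable with variance about $\exp(v|k|^2)/T$, and (2.2) balances $K^d$ such variances against the squared bias. However, terms of higher order in $V$ can be damped far less than the linear term. The proofs have to control them.

Let $\psi=e^V/\|e^V\|$, so that $\psi^2$ is the invariant density on the torus. Put
$$q=\tfrac12(\nabla^2V+|\nabla V|^2),\qquad H=-\tfrac12\nabla^2+q,\qquad P_t=e^{-tH},$$
where $\nabla^2$ is the Laplacian. Then $\mathrm E_xf(X_t)=\psi^{-1}P_t(\psi f)(x)$. On functions with frequencies in any one coset of $\mathbb Z^d$, the operator $H=\frac12(\nabla-\nabla V)^*(\nabla-\nabla V)$ is self-adjoint and nonnegative. We write $\Pi_J=1\{H\le J^2/2\}$, and a superscript $0$ refers to $V=0$.

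By (1.2) we can fix $p$ with
$$\frac{s+3}2+\frac{3d}4<p<s-1-\frac d2,\qquad\text{and we set }\eta=K^{-p}. \tag{2.3}$$
Sobolev embedding gives $\|q\|_{[p]}\le Q$ and $\|\psi^{\pm1}\|_{[p+1]}\le Q$ on $\Theta$, for some constant $Q$.

### 2.1. Estimation of $\nabla V$

A *word* is a sequence $a=(a_1,\dots,a_m)$ in $\mathbb R^d$ whose sum lies in $\mathbb Z^d$. Its *duration* is $m\Delta$. Define the periodic functions
$$y_a=\exp\Big(-\frac{\tau^2}2\sum_l|a_l|^2\Big)P_{\Delta/2}\,e_{a_1}P_\Delta e_{a_2}\cdots P_\Delta e_{a_m}\psi,\qquad u_a=P_{\Delta/2}\,y_a .$$
The conditional mean of $\exp(\mathrm i\sum_l a_l\cdot Y_{i+l})$ given the history up to time $i\Delta$ is $(u_a/\psi)(X_{i\Delta})$.

Let $\Gamma_n(a,a')$ be the average over $n/4\le i\le 3n/4$ of
$$\exp\Big(\mathrm i\sum_l a_l\cdot Y_{i+l}-\mathrm i\sum_l a'_l\cdot Y_{i+1-l}\Big). \tag{2.4}$$
Since $P_t$ is self-adjoint, the stationary mean of (2.4) is $(y_a,y_{a'})$.

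Call a word *basic* if its duration is at most $v\log^3n$ and it has the form
$$a_i=(1-\vartheta)\xi^{(i)}\ \ (i<m),\qquad a_m=\xi^{(m)},\qquad \xi^{(i)}=\vartheta\xi^{(i-1)}+z_i,\quad \xi^{(0)}=0.$$
Here $z_i\in\mathbb Z^d$, $|z_i|\le n$, and at most $\log^2n$ of the $z_i$ are nonzero. Note that $\sum a_i=\sum z_i$. The word $(0)$ is basic, and $u_{(0)}=\psi$.

The dictionary $\mathcal D$ consists of the basic words preceded by at most $2/\Delta$ zeros and, optionally, by one further initial letter $b\in\mathbb Z^d$ with $|b|\le n$. It has at most $\exp(C\log^3n)$ elements. For $F\in\mathbb C^{\mathcal D}$ put $y_F=\sum_aF(a)y_a$, define $u_F$ likewise, and let $\|F\|_1=\sum_a|F(a)|$. Extend $\Gamma_n$ sesquilinearly.

Let $\delta=T^{-1/2}\log^5n$. Let $\mathcal V$ be the set of $V\in\Theta$ such that, for all $F,G\in\mathbb C^{\mathcal D}$,
$$|\Gamma_n(F,G)-(y_F,y_G)|\le\delta\|G\|_1\min\Big\{\|F\|_1,\ \sqrt{t_F}\,\|F\|_1+\|u_F\|_*\Big\}, \tag{2.5}$$
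where $t_F$ is the longest duration in the support of $F$.

Choose $\tilde V\in\mathcal V$, and put $\tilde V=0$ if $\mathcal V$ is empty. A measurable choice exists, because $\Theta$ is compact for $\|\cdot\|_{[p+2]}$ and (2.5) is a closed condition on $(Y,V)$. Let $\pi_\epsilon$ be the projection on the frequencies $|k|\le(1-\epsilon)K$. The estimator is
$$\tilde\mu_\epsilon=\pi_\epsilon\nabla\tilde V .$$

**Theorem 1.** *Assume (1.1) and (1.2), and let $0<\epsilon<1/2$. Then*

*(i)* $\ \sup_{V\in\Theta}\mathrm E_V\|\tilde\mu_\epsilon-\pi_\epsilon\nabla V\|^2=o(K^{-2s})$,

*(ii)* $\ \limsup_nK^{2s}\sup_{V\in\Theta}\mathrm E_V\|\tilde\mu_\epsilon-\nabla V\|^2\le R^2(1-\epsilon)^{-2s}$.

*Proof.* Part (ii) follows from (i) by Parseval's identity. By Lemma A.1 the true potential lies in $\mathcal V$ outside an event of negligible probability, and the loss is bounded. It therefore suffices to prove that, uniformly in the data and in $V,V'\in\mathcal V$,
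$$\|\pi_\epsilon\nabla U\|=o(K^{-s}),\qquad U=V'-V. \tag{2.6}$$

Primes mark objects built from $V'$. Put $\chi=q'-q$, so that
$$\nabla^2U=2\chi-\nabla(V+V')\cdot\nabla U. \tag{2.7}$$
Let $w$ be the sequence in Lemma B.1. We have $y_{(b,a)}=e^{-\tau^2|b|^2/2}P_{\Delta/2}e_bu_a$. Hence, for $F,G$ that do not use the optional letter, (2.5) gives
$$\begin{aligned}|(y'_F,y'_G)-(y_F,y_G)|&\le2\delta\|F\|_1\|G\|_1,\\ |(e_bu'_F,u'_G)-(e_bu_F,u_G)|&\le2\delta e^{\tau^2|b|^2/2}\|F\|_1\|G\|_1 .\end{aligned}\tag{2.8}$$

**Step 1. Plane waves for $V$ are plane waves for $V'$.** Let $J\asymp K$. Suppose that $F_j$, $|j|\le J$, are supported on basic words and that $u_j:=u_{F_j}$ satisfies $\|u_j-e_j\|\le C\eta$. Put $u_j'=u'_{F_j}$. If $\eta^2+\delta\max_j\|F_j\|_1^2\le C\zeta$ with $\zeta\le1$, we claim that
$$\|u'_j-e_j\|\le CK^{1+d/2}\sqrt\zeta,\qquad |j|\le J. \tag{2.9}$$

For $|b|=1$, expanding the square and applying (2.8) gives $\|u'_{j+b}-e_bu'_j\|^2\le C\zeta$. Summing along a lattice path,
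$$\|u'_j-e_ju'_0\|\le C\langle j\rangle\sqrt\zeta.$$
In the same way, $\|\sum_{|j|\le J}\hat\psi(j)u_j-\psi\|\le C\eta$ implies $\|\sum_{|j|\le J}\hat\psi(j)u'_j-\psi'\|\le C\sqrt\zeta$. It follows that $\|\psi u'_0-\psi'\|\le C\sqrt\zeta$, and so
$$\|u'_j-e_j\psi'/\psi\|\le C\langle j\rangle\sqrt\zeta .$$

Now compare $(u'_j,u'_0)$ with $(u_j,u_0)$. This shows that the Fourier coefficients of $(\psi'/\psi)^2-1$ at $|j|\le J$ are $O(K\sqrt\zeta)$. The remaining coefficients have $\ell^2$-norm $O(K^{-s-1})$. Since $\psi'/\psi>0$, we get $\|\psi'/\psi-1\|\le CK^{1+d/2}\sqrt\zeta$, which proves (2.9).

**Step 2. The case $\kappa=0$.** Here $K^2\asymp\log n$, so $n^{-c}$ is smaller than every power of $1/K$. Also $\delta=e^{-vK^2/2}n^{o(1)}$.

*Low frequencies.* Apply (2.8) to the word $(0)$. For a small constant $c_0$, the coefficients of $\psi'^2-\psi^2$ at $|b|\le2c_0K$ are $O(n^{-1/4})$. Hence $\|\psi'^2-\psi^2\|\le CK^{-s-1}$.

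Up to an additive constant, $U=\log(\psi'/\psi)=g\cdot(\psi'^2-\psi^2)$ with $\|g\|_{[1]}\le C$. Thus $\|U\|\le CK^{-s-1}$, and the part of $U$ with $|k|\le c_0K$ has norm $O(K^{-s-2})$. Interpolation gives $\|\nabla U\|\le CK^{-s}$ and $\|\chi\|\le CK^{1-s}$. By (2.7), it remains to show that
$$\sum_{c_0K\le|k|\le(1-\epsilon)K}|\hat\chi(k)|^2=o(K^{2-2s}). \tag{2.10}$$

*Plane waves with bounded spectrum.* Let $\alpha=v/v_+<1/2$. By (2.1),
$$2v_+\alpha^2+\tau^2(1-2\alpha)^2=v. \tag{2.11}$$
Take $\epsilon'>0$ small. For $|j|\le\alpha K$ put $J_i=|j|+i\epsilon'K$.

If $\phi$ is in the range of $\Pi_{J_2}$, then by Lemma B.1(iii) its Fourier series beyond $J_3$ has norm $O(K^{-2})\|\phi\|$. Lemma A.2 approximates each remaining term, and $K^{d/2}\eta\to0$. So there is $F$ with $\|y_F-\phi\|\le\|\phi\|/2$. Repeat this with $\Pi_{J_2}(\phi-y_F)$ in place of $\phi$, and sum the geometric series. We obtain $F$ with
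$$\Pi_{J_2}y_F=\phi,\qquad\|y_F\|\le3\|\phi\|,\qquad\|F\|_1\le n^{o(1)}e^{(v_+-\Delta/2)J_4^2/2}\|\phi\|.$$

Let $F_j$ be the result for $\phi=e^{\Delta H/2}\Pi_{J_1}e_j$. Then
$$\|F_j\|_1\le n^{o(1)}e^{v_+J_4^2/2},\qquad\|y_{F_j}\|\le3e^{\Delta J_1^2/4},\qquad \|u_j-\Pi_{J_1}e_j\|\le3e^{-\Delta(J_2^2-J_1^2)/4}\le n^{-c}.$$
Lemma B.1(iv) gives $\|u_j-e_j\|\le C\eta$. By (2.11), $\delta\|F_j\|_1^2\le n^{-c}$ for small $\epsilon'$. Hence (2.9) holds with $\zeta=\eta^2$.

Moreover $\|y'_{F_j}\|\le\|y_{F_j}\|+1$ by (2.8). Therefore
$$\|(1-\Pi_{J_2})u_j\|+\|(1-\Pi'_{J_2})u'_j\|\le n^{-c}. \tag{2.12}$$

*Recovery of $\hat\chi(k)$.* Fix $k$ as in (2.10). Let $j$ be a lattice point nearest to $\alpha k$, and let $b=k-2j$. By (2.8) and (2.11),
$$|(e_bu'_j,u'_{-j})-(e_bu_j,u_{-j})|\le n^{o(1)}\exp\{v(|k|^2-K^2)/2+C\epsilon'K^2\}\le n^{-c}.$$

Fix $\alpha_1\in(\alpha,1/2)$ and a smooth compactly supported $f$ with values in $[0,1]$, equal to $1$ on $[0,\alpha_1^2]$ and to $0$ on $[1/4,\infty)$. Put $\Phi=f(2H/|k|^2)$. For small $\epsilon'$ we have $J_2\le\alpha_1|k|$. By (2.12) we may thus replace $u'_{\pm j}$ by $\Phi'u'_{\pm j}$, at a cost of $O(n^{-c})$.

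By Lemma B.1(iv), both $\Phi'e_b\Phi'e_j$ and $\Phi'e_{-b}\Phi'e_{-j}$ have norm $O(\eta)$. Consequently (2.9) gives
$$(e_bu'_j,u'_{-j})=(e_b\Phi'e_j,\Phi'e_{-j})+O(K^{2+d}\eta^2),$$
and the same holds without primes.

With $S$ from Lemma B.1(iii), and up to an error smaller than every power of $1/K$,
$$(e_b\Phi e_j,\Phi e_{-j})=(Se_j,e_{j-k})+\overline{(Se_{-j},e_{k-j})}+(e_bSe_j,Se_{-j}).$$
By the same lemma, passing from $V$ to $V'$ changes the right side by
$$-\frac{2\hat\chi(-k)}{\lambda_{k-j}-\lambda_j}+O\big(K^{-4}(w*w*|\hat\chi|)(k)\big).$$
Since $\lambda_{k-j}-\lambda_j\asymp K^2$, we conclude that
$$|\hat\chi(k)|\le CK^{4+d}\eta^2+CK^{-2}(w*w*|\hat\chi|)(k).$$
Over $|k|\le K$ this bound has $\ell^2$-norm $O(K^{4+3d/2-2p}+K^{-1-s})$, which is $o(K^{1-s})$ by (2.3). This proves (2.10).

**Step 3. The case $\kappa>0$.** Now $K$ grows like a power of $n$, and losing any power of $K$ would change the constant. By symmetry we may assume $\hat\chi(0)\ge0$.

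Put $J_0=(1-\epsilon/2)K/2$ and $\epsilon'=\epsilon/(8d+24)$. Take $F_j$, $|j|\le J_0$, from Lemma A.2. Since $\overline{u_a}=u_{-a}$ for every potential, we can arrange that $u_{-j}=\overline{u_j}$ and $u'_{-j}=\overline{u'_j}$.

By (2.2), (2.3) and $v_+/v\to2$, there is $\gamma\in(0,1)$ such that $\zeta=K^{-s-d/2-\gamma}$ satisfies, for large $n$,
$$\delta\max_j\|F_j\|_1^2\log^2n\le\zeta,\qquad\eta\le K^{-2}\sqrt\zeta,\qquad K^{2d+6}\zeta\le1. \tag{2.13}$$

For $K/4\le J\le J_0$ define
$$D_j=u'_j-u_j,\qquad D_{l,j}=(D_j,e_l),\qquad\omega=\omega(J)=\zeta+\max_{|j|\le J}\|D_j\|^2.$$
Put $J'=J-\epsilon'K$ and $J''=J-2\epsilon'K$. By (2.9), $\omega\le CK^{d+2}\zeta$.

*(a) The low Fourier coefficients of $D_j$.* For $|b|\le1$ and $|j|,|l|\le J$, expanding (2.8) gives
$$D_{l-b,j}+D_{-j-b,-l}=O(\omega).$$
In particular $D_{l,j}+D_{-j,-l}=O(\omega)$, and $\operatorname{Re}D_{j,j}=O(\omega)$. Subtracting two such relations gives $D_{l-b,j}-D_{l,j+b}=O(\omega)$ when also $|j+b|\le J$.

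Shift both indices together from $(l,j)$ to $(-j,-l)$, in unit steps close to the connecting segment. This yields
$$|D_{l,j}|\le C\langle l+j\rangle\omega,\qquad |j|,|l|\le J'. \tag{2.14}$$
By (2.13) it follows that
$$\sum_{|l|\le J'}|D_{l,j}|^2\le CK^{d+2}\omega^2\le CK^{-2}\omega,\qquad |j|\le J'. \tag{2.15}$$

*(b) An inequality for $\hat\chi(k)$.* Let $|k|\le2J''$. Write $k=m-j$ with $m,j\in\mathbb Z^d$ and $|m+j|\le\sqrt d$. Choose $|z|=1$ with $\bar z\hat\chi(k)=|\hat\chi(k)|$, and put
$$\phi=e_j+ze_m,\qquad u=u_j+zu_m,\qquad u'=u_j'+zu_m',\qquad D=u'-u .$$

Fix a small constant $\epsilon_0$. Since $\Delta K^2\to0$, there is a multiple $h$ of $\Delta$ with $\epsilon_0/2\le h\langle k\rangle^2\le\epsilon_0$. Let
$$B=P_{2h}-e^{-h\lambda_j}P_h.$$
Then $B^0e_j=0$, and $B^0e_m$ is $e_m$ times a real number of size $O(h\langle k\rangle)$. We use the identity
$$(B'u',u')-(Bu,u)=((B'-B)u,u)+2\operatorname{Re}(D,B'u)+(B'D,D). \tag{2.16}$$

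To bound the left side, note that prefixing zeros to a word applies $P_h$. So $Bu=u_F$ and $B'u'=u'_F$ for one $F$, with $t_F\le2h+v\log^3n\le Ch\log^4n$. By Lemma B.1(i)–(ii), (2.9) and (2.13),
$$\|Bu\|_*+\|B'u'\|_*\le Ch\langle k\rangle+CK^{1+d}\sqrt\zeta\le C\sqrt h .$$
Apply the second bound in (2.5), taking for $G$ the combination that gives $u$, prefixed by one zero. It shows that the left side of (2.16) is $O(\sqrt h\,\zeta)=O(h\langle k\rangle\zeta)$.

In the middle term of (2.16), replacing $u$ by $\phi$ costs $O(\eta\sqrt\omega)=O(h\omega)$. The contribution of $B^0\phi$ involves only $D_{m,j}$ and $\operatorname{Re}D_{m,m}$, and both are $O(\omega)$. The coefficient of $(B'-B^0)\phi$ at $l$ is at most $Ch\{w(l-j)+w(l-m)\}$. We use (2.14) for $|l|\le J'$; the coefficients with $|l|>J'$ sum to $O(h\eta)$. Altogether the middle term is $O(h\langle k\rangle\omega)$.

The multiplier $B^0$ is at most one, and it is nonpositive at $|l|\ge|j|$. Also $\|B'-B^0\|\le Ch$. Hence (2.15) gives the one-sided bound $(B'D,D)\le Ch\omega$.

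In the first term on the right of (2.16), replacing $u$ by $\phi$ costs $O(h\eta\|\chi\|+h\eta^2)$. For $l,l'\in\{j,m\}$, Lemma B.1(i) shows that the leading part of $((B'-B)e_l,e_{l'})$ is $-h\hat\chi(l'-l)$ times a real factor $1+O(\epsilon_0)$. As $\hat\chi(0)\ge0$, (2.16) implies
$$|\hat\chi(k)|\le C\langle k\rangle\omega+C\eta\|\chi\|+C_1\epsilon_0\langle k\rangle^{-2}\big\{(w*|\hat\chi|)(k)+(w*|\hat\chi|)(0)\big\}, \tag{2.17}$$
where $C_1$ does not depend on $\epsilon_0$.

Let $N=\sup_k\langle k\rangle^{-1-d/2}|\hat\chi(k)|$. By smoothness, the frequencies $|k|>2J''$ contribute $O(K^{-s-d/2})$ to this supremum. Moreover
$$(w*|\hat\chi|)(k)\le C\langle k\rangle^{1+d/2}N,\qquad \|\chi\|\le C(K^{1+d}N+K^{1-s}).$$
For small $\epsilon_0$ the terms containing $N$ in (2.17) can be absorbed. Since $p>d+2$, we obtain
$$N\le C(\omega+K^{-s-d/2}),\qquad\eta\|\chi\|\le C\omega. \tag{2.18}$$

*(c) Improving $\omega$.* Let $|j|\le J''$, and let $h\asymp K^{-2}$ be a multiple of $\Delta$. Use (2.16) with $u=u_j$ and $B=P_h-e^{-h\lambda_j}$.

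The left side is $O(\zeta)$ by (2.8). As in (b), the first two terms on the right are $O(hN+hK\omega)$, and $\|B'-B^0\|\le Ch$. This time $B^0\le-c$ at all $|l|>J'$. So (2.15) and (2.18) give
$$\omega(J'')\le C\zeta+CK^{-1}\omega(J).$$
Starting from $J_0$, after $d+2$ iterations we reach a radius $J$ with $\omega(J)\le C\zeta$ and $2J''\ge(1-\epsilon)K$.

*(d) Conclusion.* We now have $N\le CK^{-s-d/2}$. Splitting the frequencies at $K^{1/4}$ gives
$$\|\chi\|_{H^{-2}}\le CK^{d/4}N+CK^{-1/4}\|\chi\|_{H^{-1}}.$$
Divide (2.17) by $\langle k\rangle$ and take $\ell^2$-norms. This gives
$$\|\pi_\epsilon\chi\|_{H^{-1}}\le CK^{d/2}\zeta+C\|\chi\|_{H^{-2}}+o(K^{d/2})N.$$
Since $\|(1-\pi_\epsilon)\chi\|_{H^{-1}}\le CK^{-s}$, the last two displays show that $\|\pi_\epsilon\chi\|_{H^{-1}}$ and $\|\chi\|_{H^{-2}}$ are both $o(K^{-s})$.

Equation (2.7) can be written as $\nabla\cdot(e^{V+V'}\nabla U)=2e^{V+V'}\chi$. Duality with the elliptic $H^2$ estimate gives $\|U\|\le C\|\chi\|_{H^{-2}}$. Using (2.7) once more,
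$$\|\pi_\epsilon\nabla U\|\le C\|\pi_\epsilon\chi\|_{H^{-1}}+C\|U\|=o(K^{-s}).$$
This is (2.6). □

### 2.2. The Lower Bound

The next theorem shows that the constant cannot be improved. Together with Theorem 1 it proves (1.4), and $\tilde\mu_\epsilon$ attains the bound when $\epsilon\to0$ slowly enough.

**Theorem 2.** *Assume (1.1) and (1.2). Then*
$$\liminf_{n\to\infty}K^{2s}\inf_{\tilde\mu}\sup_{V\in\Theta}\mathrm E_V\|\tilde\mu-\nabla V\|^2\ge R^2 .$$

*Proof.* **Step 1. The hypotheses.** Fix $\epsilon>0$ and let $k=\lceil(1+\epsilon)K\rceil$.

If $\kappa>0$, take $\epsilon'>0$ small and $M=\lfloor kn^{-\epsilon'}\rfloor$. Divide the torus into $M^d$ equal cubes. Let $\varphi_\nu$ be the copies, scaled to these cubes, of a fixed nonzero $\varphi\in C_c^\infty((0,1)^d)$. Then $\|\varphi_\nu\|_{[0]}\le C$, and the part of $\varphi_\nu$ beyond frequency $kn^{-\epsilon'/2}$ is negligible in every norm $\|\cdot\|_{[r]}$. If $\kappa=0$, take $M=1$, $\varphi_1\equiv1$ and $\epsilon'=0$.

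For signs $\theta=(\theta_\nu)$ put
$$V_\nu(x)=A\varphi_\nu(x)\cos(kx_1),\qquad V_\theta=\sum_\nu\theta_\nu V_\nu .$$
Up to a negligible part, $V_\theta$ has only frequencies of modulus $k(1+o(1))$. We can therefore choose $A\asymp k^{-s-1}$ so that all $V_\theta$, after centering, lie in $\Theta$, while
$$\sum_\nu\|\nabla V_\nu\|^2=R^2k^{-2s}(1-o(1)).$$

Let $\mathrm P_\theta$ be the law of the data, and let $\theta^\nu$ be $\theta$ with its $\nu$-th sign reversed. Under the uniform prior the Bayes risk is at least
$$\sum_\nu\|\nabla V_\nu\|^2\big\{1-\operatorname{ave}_\theta\mathrm{TV}(\mathrm P_\theta,\mathrm P_{\theta^\nu})\big\}.$$
Since $\epsilon$ is arbitrary, it suffices to show that these distances tend to zero on average over $\nu$, uniformly in $\theta$.

**Step 2. Reduction to short windows.** Let $L\asymp v\log^2n$ be as in Lemma B.3. Put $t_r=rL$, and let $\mathcal Y_r$ denote the data up to time $t_r$. Adding observations if necessary, assume that $T/L$ is an integer. Define
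$$Z^\theta_{u,t}=\exp\Big\{V_\theta(X_t)-\int_u^tq_\theta(X_{t'})\,dt'\Big\}.$$
For $t-u\le2L$ the exponent is $O(A\log^3n)=o(1)$.

By Girsanov's theorem and Itô's formula, the conditional density of block $r$ given $\mathcal Y_{r-1}$, relative to the case $V=0$, is the first of the following two ratios:
$$p^\theta_r=\frac{\mathrm E_0[Z^\theta_{0,t_r}\mid\mathcal Y_r]}{\mathrm E_0[Z^\theta_{0,t_{r-1}}\mid\mathcal Y_{r-1}]},\qquad \bar p^\theta_r=\frac{\mathrm E_0[Z^\theta_{t_{r-2},t_r}\mid\mathcal Y_r]}{\mathrm E_0[Z^\theta_{t_{r-2},t_{r-1}}\mid\mathcal Y_{r-1}]}.$$

For $r\le2$ we have $p_r^\theta=1+o(1)$. For $r\ge3$, both ratios are probability densities. They arise by running the model $\theta$ from two laws of $X_{t_{r-1}}$. By Lemma B.3 their total variation distance is negligible, uniformly in the data. The numerator and denominator of $\bar p_r^\theta$ are both $1+o(1)$.

**Step 3. One packet.** Suppose first that the potential is $\pm V_\nu$. On either window in $\bar p_r^\theta$, the two functionals $Z$ differ by $2\sinh(I_1)e^{-I_2}$, where
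$$I_1=V_\nu(X_t)-\tfrac12\int\nabla^2V_\nu(X),\qquad I_2=\tfrac12\int|\nabla V_\nu(X)|^2 .$$
Expand this difference in powers and then in Fourier series. We obtain a superposition, of total mass $O(A\log^3n)$, of terms $\exp(\mathrm i\sum_l\xi_l\cdot X_{s_l})$ with all $s_l\ge L$.

If $\kappa=0$, the first coordinate of $\xi_l$ is $kc_l$, where the $c_l$ are integers. Each factor $I_1$ contributes $\pm1$ and each factor $I_2$ an even number. So $\sum_lc_l$ is odd.

If $\kappa>0$, discard the terms with more than $\log n$ factors and the Fourier tails of $\varphi_\nu$. Their mass is negligible. In the remaining terms the same description holds, up to frequency errors whose absolute values sum to $o(k)$.

Under $\mathrm P_0$ the posterior is Gaussian, with independent coordinates and pointwise variances at most $v_+$. By Lemma B.2 the posterior variance of $\sum_l\xi_l\cdot X_{s_l}$ is thus at least $vk^2(1-o(1))$. Hence, for all data, the posterior means of the two functionals differ by at most
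$$\varrho=Ae^{-vk^2/2}n^{o(1)} .$$

**Step 4. Localization for $\kappa>0$.** Let $\bar X$ be the posterior mean under $\mathrm P_0$, given $\mathcal Y_r$ or $\mathcal Y_{r-1}$. It is piecewise linear. In each coordinate its increments are
$$(I+\tau^2\Delta^{-1}\mathsf D\mathsf D^t)^{-1}\mathsf DY,$$
where $\mathsf D$ is the difference matrix. By diagonal dominance the inverse is a contraction in $\ell^\infty$.

Under $\mathrm P_\theta$, the path $\bar X$ is therefore the sum of a conditional mean of $W$ and a function with bounded Lipschitz constant. Outside an event of negligible probability, its oscillation over the window is at most $\sqrt L\,n^{\epsilon'/2}$. Under the Gaussian posterior, $X-\bar X$ has variances $O(v)$ and increments dominated in variance by those of Brownian motion. Its supremum over the window obeys the same bound, up to negligible probability.

We have $\sqrt L\,n^{\epsilon'/2}=o(1/M)$, and the supports of the packets are at least $c/M$ apart. So the data single out at most one packet that the path can meet. Off the exceptional event, Step 3 gives
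$$\sum_\nu(\bar p_r^\theta-\bar p_r^{\theta^\nu})^2\le C\varrho^2. \tag{2.19}$$
The exceptional event stays negligible if block $r$ is drawn from $\mathrm P_0(\cdot\mid\mathcal Y_{r-1})$, by Step 2 and $\bar p_r^\theta\ge1/2$. For $\kappa=0$, (2.19) holds for all data.

**Step 5. Summation.** Let $h^\nu_r$ be one minus the conditional Hellinger affinity of block $r$ under $\theta$ and $\theta^\nu$. By Step 2, (2.19) and (2.2),
$$\frac1{M^d}\sum_\nu\mathrm E_\theta\sum_rh_r^\nu\le o(1)+\frac{CT\varrho^2}{LM^d}\le o(1)+n^{d\epsilon'+o(1)}e^{v(K^2-k^2)} .$$
This tends to zero if $\epsilon'$ is small enough. Lemma B.4 and Markov's inequality complete the proof. □

## 3. Computational Aspects

The estimator serves to show that (1.4) is attained. It uses $\exp(O(\log^3n))$ empirical moments and a search over $\Theta$, and we do not claim that it runs in polynomial time.

It needs only an upper bound for $R$. If it is built with any radius $\bar R\ge R$, Theorem 1(i) still applies, and the truncation bias involves only the true radius.

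## 4. Discussion: Other Models

Theorem 2 remains a lower bound in every larger model, for example with non-gradient drifts or with unknown $\sigma$ and $\tau$. The upper bound depends on reversibility, which turns the moments (2.4) into inner products. We do not know whether the constant is the same without it.

The condition $s>5+5d/2$ lets quadratic errors absorb powers of $K$, and is probably not necessary. For $\kappa\ge\kappa_c$ the stochastic error can no longer be neglected, and a different formula is needed. That range is not treated here.

## Appendix A. Lemmas for the Risk of the Estimator

**Lemma A.1.** *Uniformly in $V\in\Theta$, the probability $\mathrm P_V(V\notin\mathcal V)$ is negligible.*

*Proof.* By the Feynman–Kac formula, the transition density on the torus at time one is bounded below. The process is therefore uniformly geometrically ergodic. The variables (2.4) are invariant under shifts of the path by $2\pi\mathbb Z^d$, and they depend on windows of duration $O(\log^3n)$.

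Split the indices into residue classes modulo $\lceil\Delta^{-1}\log^4n\rceil$. Within a class, the conditional mean of each term given its predecessors differs negligibly from the stationary mean. By the Azuma–Hoeffding inequality,
$$|\Gamma_n(a,a')-(y_a,y_{a'})|\le CT^{-1/2}\log^4n,$$
except with probability $Cn\exp(-\log^4n)$. A union bound over $\mathcal D^2$ gives the first bound in (2.5).

For the second bound, subtract from the future factor in (2.4) its conditional mean $(u_a/\psi)(X_{i\Delta})$. If $a$ has length $m$, the resulting terms are martingale differences along the residue classes modulo $m$. Their average is $O(\sqrt{m\Delta/T}\log^2n)$ for all $a,a'$, outside a negligible event.

In the remaining part, expand $u_F$ in its Fourier series. This leaves averages of the past factor times $(e_\xi/\psi)(X_{i\Delta})$, for $\xi\in\mathbb Z^d$. By the first argument, each deviates from its stationary mean by at most $C(1+|\xi|/n)T^{-1/2}\log^4n$, except with probability $Cn\exp\{-(1+|\xi|/n)^2\log^4n\}$. The sum of these probabilities over $\xi$ and $a'$ is negligible. Linearity gives (2.5). □

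**Lemma A.2.** *Fix $\epsilon'\in(0,1)$. For $V\in\Theta$ and $j\in\mathbb Z^d$ with $|j|\le K$, there is $F$, supported on basic words, such that*
$$\|u_F-e_j\|\le(\epsilon'K)^{-p},\qquad\|F\|_1\le\Lambda:=n^{o(1)}\exp\{v_+(|j|+\epsilon'K)^2/2\}.$$
*The same holds with $y_F$ in place of $u_F$ and $v_+-\Delta/2$ in place of $v_+$.*

*Proof.* By the separation theorem for convex sets, it suffices to show, for $\|g\|=1$, that
$$|\hat g(j)|\le\Lambda\max_{a\text{ basic}}|(g,u_a)|+(\epsilon'K)^{-p}. \tag{A.1}$$
We may assume $|\hat g(j)|>(\epsilon'K)^{-p}$.

Call $\xi$ a *peak* of $g$ if $|\hat g(\xi')|\le\langle\xi'-\xi\rangle^p|\hat g(\xi)|$ for all $\xi'$. Let $\xi_0$ maximize $\langle\xi-j\rangle^{-p}|\hat g(\xi)|$. Since $\langle\cdot\rangle$ is submultiplicative, $\xi_0$ is a peak. Also $|\hat g(\xi_0)|\ge|\hat g(j)|$ and $|\xi_0-j|\le\epsilon'K$.

*Following a peak.* We define a function $g_t$ and a marked frequency $\xi_t$, starting from $g$ and $\xi_0$.

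- Between sampling times, $g_t$ evolves under $P_t$.
- Whenever one of the ratios
$$r(\xi')=\frac{|\hat g_t(\xi')|}{\langle\xi'-\xi_t\rangle^p|\hat g_t(\xi_t)|}$$
reaches $2$, the mark *switches* to that $\xi'$. By submultiplicativity the new mark is a peak.
- At time $i\Delta$, after any switch, let $\xi^{(i)}$ be the mark. Put $a_i=(1-\vartheta)\xi^{(i)}$, multiply $g_t$ by $e_{-a_i}$, and move the mark to $\vartheta\xi^{(i)}$. This shifts all frequencies and preserves the ratios.

Throughout, $\|g_t\|\le1$ and all ratios are at most $2$. Between these events,
$$\partial_t\hat g_t(\xi)=-\lambda_\xi\hat g_t(\xi)-\sum_l\hat q(l)\hat g_t(\xi-l).$$
It follows that
$$\partial_t\log|\hat g_t(\xi_t)|\ge-\lambda_{\xi_t}-2Q,\qquad\partial_tr(\xi')\le-(\lambda_{\xi'}-\lambda_{\xi_t})r(\xi')+6Q. \tag{A.2}$$

At a switch the ratio reaches $2$ from below. So a switch raises $\lambda_{\xi_t}$ by at most $3Q$. By (A.2), a switch that raises it at all comes at least $1/(6Q)$ after any earlier switch in the same sampling interval. There are thus at most $1+6Q\Delta$ such switches per interval.

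*A nearly monotone quantity.* Let $\beta_t=v_+-(t-i\Delta)$ on $[i\Delta,(i+1)\Delta)$, and put
$$\Psi_t=\log|\hat g_t(\xi_t)|-\beta_t\lambda_{\xi_t}-\frac{\tau^2}2\sum_{i\Delta\le t}|a_i|^2 .$$
All three terms are nonpositive, and $\Psi_0\ge-C\log n$. Between events $\partial_t\Psi_t\ge-2Q$. At sampling times $\Psi_t$ is unchanged, by (2.1). At a switch it changes by at least $\log2-3Qv_+$, and by at least $\log 2$ if $\lambda_{\xi_t}$ does not rise.

If $\kappa>0$, every switch gains at least $1/2$ for large $n$. If $\kappa=0$, the loss per sampling interval is bounded. In both cases switches do not accumulate, and
$$\Psi_t\ge\Psi_0-C(1+t).$$
In particular $|\xi_t|\le CK$ for $t\le\log n$.

*Stopping.* Suppose $\kappa>0$. There are $O(\log n)$ switches before time $v\log^3n$, so some stretch of duration $cv\log^2n$ contains none. By (2.1) the mark shrinks along it by a factor $\exp(-c\log^2n)$. Hence $|\xi^{(m)}|\le1$ for some $m$ with $m\Delta\le v\log^3n$.

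Suppose $\kappa=0$. The first $\lceil\sqrt{\log n}\rceil$ values $|a_i|^2$ sum to $O(\log n)$. Hence $|\xi^{(m)}|^2\le C\sqrt{\log n}$ for some $m\le\lceil\sqrt{\log n}\rceil$.

In either case, stop just before the $m$-th multiplication. Write $\xi=\xi^{(m)}$, let $\bar g$ be the current function, and put $f=\bar g\psi$. Then
$$|\hat f(\xi+z)|\le2Q\langle z\rangle^p|\hat{\bar g}(\xi)|,\qquad \hat{\bar g}(\xi)=\sum_{z\in\mathbb Z^d}\widehat{\psi^{-1}}(-z)\hat f(\xi+z).$$
Since $\|\psi^{-1}\|_{[p+1]}\le Q$, the terms with $|z|>4Q^2$ contribute at most $|\hat{\bar g}(\xi)|/2$. So $|\hat f(\xi+z)|\ge|\hat{\bar g}(\xi)|/(2Q)$ for some $|z|\le4Q^2$.

Set $a_m=\xi+z$. The word $a=(a_1,\dots,a_m)$ is basic, and
$$|(g,u_a)|=e^{-\tau^2\sum_i|a_i|^2/2}|\hat f(a_m)|\ge n^{-o(1)}e^{\Psi_0}\ge n^{-o(1)}e^{-v_+|\xi_0|^2/2}|\hat g(j)| .$$
This proves (A.1). For $y_F$, start the same construction at time $\Delta/2$. □

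## Appendix B. Further Auxiliary Results

**Lemma B.1.** *Let $V,V'\in\Theta$ and $\chi=q'-q$. There is an even sequence $w\ge0$ with $w(0)\ge1$ and $\sum_k\langle k\rangle^pw(k)\le C$ such that the following hold, also with $V$ and $V'$ interchanged. Difference quotients at equal arguments are read as derivatives.*

*(i) For $|z|\le2$ and $\operatorname{Re}z\ge0$, we have $|((P_z-P^0_z)e_j,e_l)|\le|z|w(l-j)$ and*
$$\Big|((P'_z-P_z)e_j,e_l)-\hat\chi(l-j)\frac{e^{-z\lambda_l}-e^{-z\lambda_j}}{\lambda_l-\lambda_j}\Big|\le|z|^2(w*|\hat\chi|)(l-j).$$

*(ii) For $n^{-2}\le h\le2$, $\ \|P_hf\|_*\le Ch^{-d/4}\|f\|$.*

*(iii) Let $f\in C_c^\infty(\mathbb R)$ and $M\asymp K^2$. Then $f(H/M)=f(H^0/M)+S$, up to an operator whose norm is smaller than every power of $1/K$. Here $|(Se_j,e_l)|\le CK^{-2}w(l-j)$ and*
$$((S'-S)e_j,e_l)=\hat\chi(l-j)\frac{f(\lambda_l/M)-f(\lambda_j/M)}{\lambda_l-\lambda_j}+O\big(K^{-4}(w*|\hat\chi|)(l-j)\big).$$

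*(iv) If $J\asymp K$ and $\big||j|-J\big|\ge cK$, then $\|\Pi_Je_j-1_{\{|j|<J\}}e_j\|\le C\eta$.*

*Proof.* (i) Expand $P_z$ around $P_z^0$ by iterating Duhamel's formula. The term of order $r$ has entries at most $|z|^r|\hat q|^{*r}(l-j)/r!$. In the difference $P_z'-P_z$, replace the $r$ factors $q$ by $q'$ one at a time. Both bounds follow with
$$w=\sum_{r\ge0}2^r(|\hat q|+|\hat q'|)^{*r}/r!.$$

(ii) In the term of order $r$, one free factor has duration at least $h/(r+1)$. By the Cauchy–Schwarz inequality, its norm from $L^2$ to $\|\cdot\|_*$ is at most $C(r+1)^{d}h^{-d/4}$. The other free factors are contractions in both norms, and multiplication by $q$ has norm at most $Q$ in both. Sum over $r$.

(iii) Write $f(H/M)=\int\check f(t)e^{-\mathrm itH/M}dt$, where $\check f$ is a Schwartz function. Define $S$ as the integral of $\check f(t)(P_{\mathrm it/M}-P^0_{\mathrm it/M})$ over $|t|\le M$, and apply (i).

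(iv) Choose $g=f(\cdot/J^2)$ or $g=1-f(\cdot/J^2)$ with values in $[0,1]$. Let it equal one on the part of $[0,\infty)$ that $J^2/2$ separates from $\lambda_j$, and let it vanish at $\lambda_l$ for $|l-j|\le cK/2$. The norm in question is at most $\|g(H)^re_j\|$ for every $r$.

Expand this power using (iii), with $r\ge p/2$ fixed. The term $S^re_j$ is $O(K^{-2r})$. Every other term is a bounded operator applied to some $g(H^0)S^ie_j$. This is $O(K^{-p})$, because $\sum_l\langle l-j\rangle^p|(S^ie_j,e_l)|\le C$. □

**Lemma B.2** (Parity inequality). *Let $d=1$ and $V=0$. If $c_1,\dots,c_r$ are integers with odd sum and $s_1,\dots,s_r\ge i_0\Delta$, then for every $I$,*
$$\operatorname{Var}\Big(\sum_lc_lW_{s_l}\,\Big|\,Y_1,\dots,Y_I\Big)\ge v(1-\vartheta^{2i_0}).$$

*Proof.* The variance is the minimum over $a_1,\dots,a_I$ of
$$\int_0^\infty\{c(t)-a(t)\}^2dt+\tau^2\sum_ia_i^2,\qquad c(t)=\sum_lc_l1_{\{t\le s_l\}},\quad a(t)=\sum_ia_i1_{\{t\le i\Delta\}} .$$
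Apply the 1-Lipschitz map $\operatorname{dist}(\cdot,2\mathbb Z)$ to both step functions. Neither the integrand nor any jump of $a$ increases. We may thus assume $0\le a\le1$, $c\in\{0,1\}$, and $c=1$ on $(0,i_0\Delta]$.

Let $i\ge i_0$ be the first index with $a<1/2$ on $(i\Delta,(i+1)\Delta]$. Replace $c$ by $1_{(0,i\Delta]}$, and replace $a$ after time $i\Delta$ by $\min(a,1-a)$. Again neither the integrand nor any jump increases. So the variance is at least $\operatorname{Var}(W_{i\Delta}\mid Y_1,Y_2,\dots)$.

The posterior precision matrix of $(W_{i\Delta})_{i\ge1}$ is tridiagonal, with diagonal $2/\Delta+\tau^{-2}$ and off-diagonal entries $-1/\Delta$. Its inverse has entries $v(\vartheta^{|i-j|}-\vartheta^{i+j})$, which gives the claim. □

**Lemma B.3.** *Let $m$ be the least integer with $\vartheta^m\le1/16$, and let $L=m\Delta\lceil\log^2n\rceil$. Let $t\ge L$ be a multiple of $L$, and let $\mathbb Q$ be the law of $X$ under $\mathrm P_0$ given the data up to time $t$. Tilt $\mathbb Q$ by $Z^\theta_{0,t}$ and by $Z^\theta_{t-L,t}$, as defined in the proof of Theorem 2. The two resulting laws of $X_t$ have negligible total variation distance, uniformly in the data and in $\theta$.*

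*Proof.* Under $\mathbb Q$ the coordinates of $X$ are independent Gaussian Markov processes. The filtering variances never exceed $v_-$. So the regression coefficient of a coordinate on its value one step later is at most $v_-/v_+=\vartheta$. The coefficient in the other direction lies in $[0,1]$. The correlation over $m$ steps is therefore at most $\vartheta^{m/2}\le1/4$. By the Hermite expansion, conditional expectation over $m$ steps has norm at most $1/4$ on centered square integrable functions.

Put $s_i=im\Delta$ and
$$\mathcal K_if=\mathbb Q\Big[f(X_{s_i})\exp\Big\{-\int_{s_i}^{s_{i+1}}q_\theta(X_u)du\Big\}\,\Big|\,X_{s_{i+1}}\Big].$$
This operator differs from conditional expectation by $o(1)$ in norm. Hence $f\mapsto\mathcal K_if/\mathbb Q(\mathcal K_if)$ preserves the conditions $\mathbb Qf=1$ and $\|f-1\|_{L^2(\mathbb Q)}\le1$. Under these conditions it contracts $L^2$ distances by a factor $1/2$.

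Apart from the bounded final tilt $e^{V_\theta(X_t)}$, the two laws arise by iterating these maps from $f=1$, starting at time $0$ and at time $t-L$. Their distance is thus $O(2^{-\log^2n})$. □

The last lemma is a standard bound of Hellinger-process type; compare Jacod and Shiryaev (2003, Chapter V).

**Lemma B.4.** *Let $\mathrm P,\mathrm P'$ be laws of a finite sequence. Let $h_r$ be one minus the Hellinger affinity of the conditional laws of the $r$-th term given the past. For $0<x<1$,*
$$\mathrm{TV}(\mathrm P,\mathrm P')\le2\sqrt{2x}+\mathrm P\Big(\sum_rh_r>x\Big).$$

*Proof.* Let $\mathrm P''$ use the conditional law of $\mathrm P'$ at step $r$ if $h_1+\dots+h_r\le x$, and that of $\mathrm P$ otherwise. The square root of its likelihood ratio to $\mathrm P$, divided by the product of the conditional affinities, has mean one under $\mathrm P$. That product is at least $1-x$. So the affinity of $\mathrm P$ and $\mathrm P''$ is at least $1-x$, and $\mathrm{TV}(\mathrm P,\mathrm P'')\le\sqrt{2x}$.

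Finally, $\mathrm P'$ and $\mathrm P''$ agree on $\{\sum_rh_r\le x\}$. The complement of this event has $\mathrm P''$-probability at most $\mathrm P(\sum_rh_r>x)+\sqrt{2x}$. □
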